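# On the Capacity Region of a Class of Gaussian Cognitive Radio Channels: Unidirectional Destination Cooperation with Independent Noises and a Strong Relaying Receiver

Claude

*Autonomous unpublished manuscript*

*Abstract*—Chu derived an achievable rate region for the interference channel with degraded message sets with unidirectional destination cooperation (IC-DMS-UDC), in which the cognitive receiver relays for the primary user. We prove a matching converse for the Gaussian channel with independent noises, provided that the links into the cognitive receiver are strong enough. The conditions are that the normalized gain from the cognitive sender to the primary receiver is small, and that the gain from the primary sender to the cognitive receiver is large relative to the cognitive signal and the noise. The thresholds depend polynomially on the powers received at the primary receiver, which may be arbitrary. Under these conditions, superposition coding with decode-and-forward achieves the entire capacity region. Numerical thresholds are given for low interference.

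## I. Introduction

The interference channel with degraded message sets models a cognitive radio whose sender knows the message of the primary user [2]. Its Gaussian capacity region is known in weak interference [3], [4]. Chu [1] extended the model by letting the cognitive receiver act as a relay. The main result there, [1, Theorem 1], is an achievable rate region based on partial decode-and-forward and Gel'fand–Pinsker coding. No converse was given.

Chu and Su [5] enlarged this region and derived an outer bound. They found the capacity region of a degraded Z-channel and of a semideterministic class. Further capacity results appear in [6], [7], again for physically degraded or semideterministic channels. The Gaussian channel of [1] with independent noises belongs to neither class. The situation is similar for the Gaussian relay broadcast channel, where [8] solves the physically degraded case and gives bounds for independent noises. For broadcast channels with a separate digital cooperation link, decode-and-forward is known to attain part of the boundary [9].

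Without a relay, one may correlate the two noises at will and so make one receiver a degraded version of the other. With a relay this step is invalid, because the relay can pass on a second, independent observation. That observation may help the primary receiver to decode its message, and it may also help to reduce the interference.

In this paper, we show that neither use of the relay is profitable on an open set of parameters. On that set, the inner bound of [1] is the exact capacity region. Let $a$ and $b$ be the normalized cross gains into the cognitive and primary receivers, and let $P_2$ be the cognitive power. We require $b\le\delta$ and $1+P_2\le\delta a^2$, where $\delta>0$ depends only on the three powers received at the primary receiver. The interference power $b^2P_2$ may therefore be far above the noise. The outer bound of [5] is not tight for these channels. Our thresholds are conservative, and they do not cover the gains $a=2$, $b=0.3$ of the numerical example in [1].

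The proof measures how far a code departs from the Gaussian scheme by two quantities: an excess power at the cognitive sender, and the information in a noisy copy of the relay input once the primary message is known. We show that each costs more primary rate than it can gain.

Several of the tools come from earlier converses. Improvements of the cut-set bound for Gaussian relays were obtained in [11], [12]. Applying Talagrand's inequality to the relay noise, conditioned on what the relay reveals, follows Bai, Wu and Özgür [13]. Comparing smoothed entropies through a coupling follows Polyanskiy and Wu [14]. The symbol-by-symbol use of the entropy power inequality goes back to El Gamal [15].

Section II gives the notation, the inequalities we use and the model. Section III proves the main theorem. Section IV treats two special cases, and Section V concludes. A finite-dimensional optimization is deferred to the Appendix.

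## II. Notations and Channel Model

### A. Notations

Logarithms are natural, $\psi(x)=\frac12\log(1+x)$, and $h_\nu=\frac12\log(2\pi e\nu)$. For random vectors in $\mathbb R^n$ with finite second moments, we write $\langle X,Y\rangle=\frac1n\mathbb E[X\cdot Y]$ and $\|X\|^2=\langle X,X\rangle$. Entropies and mutual informations of $n$-vectors are divided by $n$. The divergence of $N$ from white noise, given $A$, is

$$K_\nu(N|A)=\tfrac1n\mathbb E\,D\big(P_{N|A}\,\|\,\mathcal N(0,\nu I)\big)=h_\nu+\frac{\|N\|^2-\nu}{2\nu}-h(N|A).$$

The symbol $G_u$ denotes an $\mathcal N(0,uI)$ vector independent of all other variables in the statement. We use the following facts, sometimes with $n=1$.

**(F1)** *Talagrand's inequality* [16], applied conditionally on $A$. After enlarging the probability space, there is $G\sim\mathcal N(0,\nu I)$, independent of $A$, with $\|N-G\|^2\le2\nu K_\nu(N|A)$. We always generate $G$ from $(N,A)$ and fresh randomness.

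**(F2)** *Entropy power inequality* [17]. We have
$$h(N+G_u|A)-h_{\nu+u}\ge\frac{\nu}{\nu+u}\big(h(N|A)-h_\nu\big).$$
Equivalently, $K_{\nu+u}(N+G_u|A)\le\frac{\nu}{\nu+u}K_\nu(N|A)$.

**(F3)** *I-MMSE relation* [18]. The function $r\mapsto I(X;\sqrt rX+G_1|A)$ is concave and vanishes at zero. Its derivative is half the minimum mean-square error of $X$ given $(A,\sqrt rX+G_1)$.

**(F4)** If each $D_i$ is a function of $(A,N^{i-1})$, then $|\langle N,D\rangle|\le\|D\|\sqrt{2\nu K_\nu(N|A)}$. Indeed, the chain rule gives $2\nu nK_\nu(N|A)\ge\sum_i\mathbb E\big(\mathbb E[N_i|A,N^{i-1}]\big)^2$, and Cauchy–Schwarz applies.

**(F5)** For arbitrarily dependent $M,A,Y,W$,
$$I(M;Y+W+G_u|A)\le I(M;Y|A)+\frac{\|W\|^2}{2u}.$$
Indeed, the excess is at most $I(M;W+G_u|Y,A)\le h(W+G_u)-h_u$.

**(F6)** Let $Y=N+G_u$, and let $\rho(Y|A)=-\nabla_y\log p(y|A)|_{y=Y}$ be its score. Then $\langle\rho(Y|A),Y\rangle=1$ and $\rho(Y|A)=\mathbb E[\rho(Y|A,A')|Y,A]$. Stam's inequality [19] gives $\|\rho(Y|A)\|^2\ge2\pi e\,e^{-2h(Y|A)}$. Moreover,
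$$\Big\|\rho(Y|A)-\frac{Y}{\nu+u}\Big\|^2\le\frac2uK_\nu(N|A).$$
This last bound holds because its left side, the relative Fisher information, is nonincreasing in $u$ and equals $-2\frac{d}{du}K_{\nu+u}(N+G_u|A)$ [20].

### B. Channel Model

The Gaussian IC-DMS-UDC [1, (17)] is

$$Y_1=X_1+bX_2+X_3+Z_1,\qquad Y_2=X_2+aX_1+Z_2.\tag{1}$$

Here $a=\sqrt{c_{12}}>0$ and $b=\sqrt{c_{21}}>0$. The noises are standard Gaussian, independent of each other and over time.

*Definition 1:* A code of length $n$ carries independent uniform messages $M_1,M_2$. The input $X_1$ is a function of $M_1$, the input $X_2$ is a function of $(M_1,M_2)$, and $X_{3i}$ is a function of $Y_2^{i-1}$. The inputs satisfy $\|X_j\|^2\le P_j$, with $P_j>0$ for $j=1,2,3$. Receiver $j$ estimates $M_j$ from $Y_j$.

*Definition 2:* The capacity region $\mathcal C$ is the closure of the set of rate pairs attainable with vanishing average error probability.

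## III. The Capacity Region for a Strong Relaying Receiver

For $0\le x\le P_2$, put $\nu_1=1+b^2x$ and $\nu_2=1+x$. Define

$$F(x)=\max\ \psi\Big(\min\Big\{\frac{(t_1+bt_2+\sqrt{P_3})^2+(\tau_1+b\tau_2)^2}{\nu_1},\ \frac{(a\tau_1+\tau_2)^2}{\nu_2}\Big\}\Big),\tag{2}$$

where the maximum is over $t_1^2+\tau_1^2=P_1$ and $t_2^2+\tau_2^2=P_2-x$. The function $F$ is continuous, and a maximizer can be taken with nonnegative entries. Let

$$\mathcal R=\bigcup_{0\le x\le P_2}\{(R_1,R_2):\ 0\le R_1\le F(x),\ 0\le R_2\le\psi(x)\}.$$

*Theorem 1:* There is an absolute constant $p$ with the following property. Let $\Gamma\ge2$ and $\delta=\Gamma^{-p}$. If

$$\Gamma^{-1}\le P_1\le\Gamma,\qquad P_3\le\Gamma,\qquad b^2P_2\le\Gamma,\tag{3}$$
$$b\le\delta,\qquad 1+P_2\le\delta a^2,\tag{4}$$

then $\mathcal C=\mathcal R$.

*Proof:* The inclusion $\mathcal R\subseteq\mathcal C$ is known, and we recall it first.

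**Achievability:**

Take independent standard Gaussians $T,V,U$, and set
$$X_1=t_1T+\tau_1V,\qquad X_2=t_2T+\tau_2V+\sqrt x\,U,\qquad X_3=\sqrt{P_3}\,T.$$
Send $M_1$ by decode-and-forward [10], with both receivers treating $U$ as noise. This gives the two terms of (2). Receiver 2 then removes $T$ and $V$ and decodes $U$ at rate $\psi(x)$. The resulting rates lie in the region of [1, Theorem 1] with $S=V$ and with $Q,W$ constant.

**Reduction of the Converse:**

Let $(R_1,\psi(x_0))\in\mathcal C$, so that $x_0\le P_2$. Take $0\le x<x_0$, or $x=0$ if $x_0=0$. By Fano's inequality, sufficiently long good codes satisfy $I(M_2;Y_2|M_1)\ge\psi(x)$, that is,

$$h(Y_2|M_1)=h(X_2+Z_2|M_1)\ge h_{\nu_2}.\tag{5}$$

By Fano's inequality and the continuity of $F$, it suffices to prove $I(M_1;Y_1)\le F(x)$ for every $x<P_2$ and every code satisfying (5).

*Lemma 1:* Let $0\le x<P_2$ and $\bar\gamma=(\sqrt{P_1}+b\sqrt{P_2-x}+\sqrt{P_3})^2$, and suppose that $a^2P_1>\nu_2\bar\gamma$. There are $w\in(0,1)$, $m>0$, $c_1>0$ and real numbers $c_3,\beta$ such that all random vectors with $\|X_j\|^2\le P_j$ satisfy

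$$\begin{aligned}&\frac{1-w}2\log\frac{1+\|X_1+bX_2+X_3\|^2}{\nu_1}+\frac w2\log\frac{1+\|aX_1+X_2-\beta X_3\|^2}{\nu_2}\\&\qquad\le F(x)-\frac m2\big(\|X_2-c_1X_1-c_3X_3\|^2-x\big).\end{aligned}\tag{6}$$

Write $F(x)=\psi(\gamma)$, take $t_1$ from a nonnegative maximizer of (2), and put
$$g_1=1+bc_1,\quad g_3=1+bc_3,\quad k=\frac{g_1}{a+c_1},\quad \mu=\max\{b,1/a\}\frac{\sqrt{P_2-x}}{t_1}.$$
The constants can be chosen so that

$$\begin{gathered}\frac{P_1}{\nu_1}\le\gamma\le\bar\gamma,\qquad t_1^2\ge P_1-\frac{\nu_2\gamma}{a^2},\qquad |bc_3|\le\mu,\qquad g_3\ge\frac1{1+\mu},\qquad k\le\frac{1+\mu}a,\\ w\le\frac{(1+\mu)\nu_2\sqrt{P_3}}{a^2t_1},\qquad \frac{b^2}m\le\frac{\mu\nu_1(1+\gamma)}{1-w},\qquad \frac{wk^2}m\le\frac{(1+\mu)^2(1+\gamma)\sqrt{\nu_2(P_2-x)}}{a^2\sqrt\gamma}.\end{gathered}\tag{7}$$

The lemma is proved in the Appendix. Its hypothesis follows from (3) and (4) when $p$ is large, since $\bar\gamma\le9\Gamma$.

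Define
$$C=X_2-c_1X_1-c_3X_3,\qquad s=\tfrac12(\|C\|^2-x),\qquad N_2=C+Z_2,\qquad \epsilon^2=b^2\nu_2.$$
The channel becomes
$$Y_1=g_1X_1+g_3X_3+bC+Z_1,\qquad Y_2-c_3X_3=(a+c_1)X_1+N_2.$$

Strict causality of the relay gives $\langle C,Z_2\rangle=0$. It also shows that, given $M_1$, the sequences $N_2^i$ and $Y_2^i$ determine each other, and that $h(N_2|M_1)=h(Y_2|M_1)$. Hence (5) implies

$$0\le K_{\nu_2}(N_2|M_1)\le s/\nu_2.\tag{8}$$

Similarly, $h(Y_2)=h(Y_2-\beta X_3)$. Put $\Delta=h(Y_1|M_1)-h_{\nu_1}$. Bound $h(Y_1)$ and $h(Y_2-\beta X_3)$ by Gaussian entropies, and apply (5) and (6). This gives

$$I(M_1;Y_1)\le F(x)-ms-(1-w)\Delta+w\big[I(M_1;Y_1)-I(M_1;Y_2)\big].\tag{9}$$

We need a lower bound on $\Delta$ and an upper bound on the bracket.

**A Noisy Copy of the Relay Input:**

Fix $v>0$ such that

$$v+b^2<1,\qquad g_3^2v+b^2+k^2\nu_2\le3/5.\tag{10}$$

We specify $v$ later. Let $Z_J\sim\mathcal N(0,vI)$ be independent of $(M_1,M_2,Z_2)$, and define
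$$J=X_3+Z_J,\qquad A=(M_1,J),\qquad \iota=I(X_3;J|M_1),\qquad D=X_3-\mathbb E[X_3|A].$$
Note that $\iota=I(M_2,Z_2;J|M_1)$. Thus (F3), (8) and the chain rule give

$$\|D\|^2\le2v\iota,\qquad K_{\nu_2}(N_2|A)\le s/\nu_2+\iota,\qquad K_1(Z_2|A,M_2)\le\iota.\tag{11}$$

The coordinate $D_i$ is a function of $(A,N_2^{i-1})$, and also a function of $(A,M_2,Z_2^{i-1})$. Apply (F4) to $Z_2$ and to $N_2$, and use $C=N_2-Z_2$. We obtain

$$|\langle Z_2,D\rangle|\le\|D\|\sqrt{2\iota},\qquad \chi:=b|\langle C,D\rangle|\le\|D\|\Big(\sqrt{2b^2s+2\epsilon^2\iota}+b\sqrt{2\iota}\Big).\tag{12}$$

The fine digits of $X_3$ may reveal much more than $\iota$. To discard them, draw $X^*$ from the conditional law of $X_3$ given $A$, using fresh randomness. Then $(M_1,X^*,J)$ has the law of $(M_1,X_3,J)$. In particular, $Z^*=J-X^*$ is $\mathcal N(0,vI)$ and independent of $(M_1,X^*)$. For every vector $L$ determined by $(M_1,M_2,Z_2)$,

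$$\langle L,Z^*\rangle=\langle L,X_3-X^*\rangle=\langle L,D\rangle,\qquad\text{and also}\qquad\|X_3-X^*\|^2=2\|D\|^2.\tag{13}$$

Put $B=X_2-c_1X_1-c_3X^*=C+c_3(X_3-X^*)$. By (13),

$$\|B\|^2-x=2s+2c_3\langle C,D\rangle+2c_3^2\|D\|^2.\tag{14}$$

Let $\tilde Z$ be any standard Gaussian vector independent of $(A,X^*,M_2)$. By (5),
$$h(B+\tilde Z|A,X^*)=h(X_2+\tilde Z|A)\ge h(X_2+\tilde Z|M_1)-I(M_2;J|M_1)\ge h_{\nu_2}-\iota.$$
The quantity $\kappa:=\epsilon^2K_{\nu_2}(B+\tilde Z|A,X^*)$ does not depend on the choice of $\tilde Z$, and it satisfies

$$\kappa\le\tfrac12b^2(\|B\|^2-x)+\epsilon^2\iota\le b^2s+\mu\chi+\mu^2\|D\|^2+\epsilon^2\iota.\tag{15}$$

Let $Z_0$ be fresh Gaussian noise of variance $1-v-b^2$, and set

$$Y=X_1+bX_2+J+b\tilde Z+Z_0=g_1X_1+g_3X^*+N,\qquad N=Z^*+b(B+\tilde Z)+Z_0.\tag{16}$$

Since $b\tilde Z+Z_0$ is independent of $(M_1,M_2,J)$, the pair $(M_1,Y)$ has the law of $(M_1,Y_1)$. By (13),
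$$\langle Z^*,B\rangle=\langle Z^*,X_2\rangle=\langle D,X_2\rangle=\langle C,D\rangle+c_3\|D\|^2.$$
Therefore

$$\|N\|^2-\nu_1=b^2(\|B\|^2-x)+2b\langle C,D\rangle+2bc_3\|D\|^2.\tag{17}$$

Finally, for every $u>0$,

$$K_{v+\epsilon^2+u}\big(Z^*+b(B+\tilde Z)+G_u\,\big|\,M_1,X^*\big)\le K_{\epsilon^2+u}\big(b(B+\tilde Z)+G_u\,\big|\,A,X^*\big)\le\frac{\kappa}{\epsilon^2+u}.\tag{18}$$

The first inequality uses data processing and the chain rule, since $Z^*$ is exactly Gaussian given $(M_1,X^*)$. The second is (F2).

**Comparison of the Two Receivers:**

We claim that

$$I(M_1;Y_1)-I(M_1;Y_2)\le10\big(\kappa+\mu^2\|D\|^2\big)+5k^2(s+\nu_2\iota).\tag{19}$$

In this step, take $\tilde Z$ fresh and realize the noise as $Z_1=g_3Z_J+b\tilde Z+Z'+Z''$. Here $Z'$ and $Z''$ are fresh Gaussian vectors and $Z''$ has variance $1/5$. By (10), $Z'$ has variance at least $1/5+k^2\nu_2$.

Apply (F1) to $B+\tilde Z$ given $(A,X^*)$, and call the resulting Gaussian vector $G$. Then
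$$Y_1-g_3J=(g_1X_1+bG+Z')+W+Z'',\qquad W=b(B+\tilde Z-G)-bc_3(X_3-X^*),$$
and $\|W\|^2\le4\kappa+4\mu^2\|D\|^2$. By (F5),
$$I(M_1;Y_1|J)\le I(M_1;g_1X_1+bG+Z'|J)+10\big(\kappa+\mu^2\|D\|^2\big).$$

Next apply (F1) to $N_2$ given $A$, obtaining $G'$ with $\|N_2-G'\|^2\le2(s+\nu_2\iota)$. The vectors $bG+Z'$ and $kG'+G_{1/5}$ are both white Gaussian and independent of $A$, and the second has no larger variance. Also,
$$g_1X_1+kG'=k(Y_2-c_3X_3)+k(G'-N_2),$$
where the first term is a function of $Y_2$. A second use of (F5) gives
$$I(M_1;g_1X_1+bG+Z'|J)\le I(M_1;Y_2|J)+5k^2(s+\nu_2\iota).$$
Adding $I(M_1;J)$ proves (19), because $I(M_1;Y_2,J)=I(M_1;Y_2)$.

**Sizes of the Parameters:**

Write $f\lesssim g$ if $f\le\Gamma^cg$ for an absolute constant $c$ that does not depend on $p$, once $p$ is large enough. By (3), (4) and (7), we have $t_1^2\ge P_1/2$, and each of $\mu,\nu_1,\epsilon,\gamma,1/\gamma,g_3,1/g_3$ is $\lesssim1$. Moreover,

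$$w\lesssim\delta,\qquad k^2\nu_2\lesssim\delta,\qquad b^2\lesssim m,\qquad wk^2\lesssim\delta m.\tag{20}$$

Choose $v=1/(4+4g_3^2)$. For large $p$ we have $b^2+k^2\nu_2\le1/4$, so (10) holds. Put $\Xi=b^2s+\iota$. Then (11)–(17) give

$$\|D\|^2,\quad|\langle Z_2,D\rangle|,\quad\chi,\quad\kappa,\quad\big|\|N\|^2-\nu_1\big|\ \lesssim\ \Xi.\tag{21}$$

**Entropy with Correlated Noises:**

Let $Y^d$ be the output of receiver 1 when $Z_1$ is replaced by $bZ_2+G_{1-b^2}$, and put $\Delta^d=h(Y^d|M_1)-h_{\nu_1}$. We claim that

$$\Delta^d\ge0,\qquad \iota\lesssim\Delta^d+b^2s.\tag{22}$$

Realize this output as $Y^d=g_1X_1+g_3J+H$, where $H=bN_2+G_u$ and $u=1-b^2-g_3^2v\ge1/2$. Let
$$\mathcal F_i=(M_1,J^{i-1},H^{i-1}),\qquad \mathcal G_i=(\mathcal F_i,Y_2^{i-1}).$$
The past of $Y^d$ is a function of $\mathcal F_i$, and $X_{3i}$ is a function of $\mathcal G_i$. Hence

$$h(Y^d|M_1)\ge\frac1n\sum_ih(Y_i^d|\mathcal G_i)+\frac1n\sum_iI(X_{3i};Y_i^d|\mathcal F_i).\tag{23}$$

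The law of $N_{2i}$ given $\mathcal G_i$ is its law given $(M_1,N_2^{i-1})$. By (F2) and (5), the first average in (23) is at least
$$h_{\nu_1}+\frac{\epsilon^2}{\nu_1}\big(h(N_2|M_1)-h_{\nu_2}\big)\ge h_{\nu_1}.$$
This proves $\Delta^d\ge0$.

For the second average, put $\kappa_i=K_{\nu_2}(N_{2i}|\mathcal G_i)$. By (8), $\frac1n\sum_i\epsilon^2\kappa_i\le b^2s$. Use (F1) to couple $N_{2i}$ to a Gaussian variable independent of $\mathcal G_i$. Then (F5), with added noise of variance one, and (F3) give
$$I(X_{3i};Y_i^d|\mathcal F_i)+\epsilon^2\kappa_i\ge I(X_{3i};g_3X_{3i}+G_{\nu_1+1}|\mathcal F_i)\ge\frac{g_3^2v}{\nu_1+1}I(X_{3i};J_i|\mathcal F_i).$$
By the chain rule,
$$\frac1n\sum_iI(X_{3i};J_i|\mathcal F_i)\ge h(J|H,M_1)-h_v=\iota-I(J;H|M_1).$$
By (F2) and (11),
$$I(J;H|M_1)\le K_{\epsilon^2+u}(H|A)\le2b^2s+\frac{2\epsilon^2}{1+2\epsilon^2}\,\iota.$$
Combining these bounds yields
$$\Delta^d\ge\frac{g_3^2v}{\nu_1+1}\Big(\frac{\iota}{1+2\epsilon^2}-2b^2s\Big)-b^2s,$$
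which proves (22).

**Return to Independent Noises:**

We claim that

$$\Delta\le\iota\quad\Longrightarrow\quad\Delta^d-\Delta\lesssim b\,\Xi.\tag{24}$$

By (11), $K_1(Z_2|A,X^*,M_2)\le\iota$. By (F1), we can therefore choose $\tilde Z$ in (16) so that $E=Z_2-\tilde Z$ satisfies $\|E\|^2\le2\iota$. With this choice, $(M_1,Y+bE)$ has the law of $(M_1,Y^d)$.

Let $f(y)=-\log p_Y(y|M_1)$. The vector $Y$ contains the independent noise $Z_0$, whose variance is at least $1/2$. Hence the Hessian of $f$ is at most $2I$. Put $\rho=\rho(Y|M_1)$. Since entropy is at most cross-entropy,

$$\Delta^d-\Delta\le\tfrac1n\mathbb E[f(Y+bE)-f(Y)]\le b\langle\rho,E\rangle+b^2\|E\|^2.\tag{25}$$

We show that $\rho$ is close to $N/\nu_1$. Let $\rho^*=\rho(Y|M_1,X^*)=\rho(N|M_1,X^*)$. Split $Z_0$ into two independent parts, each of variance at least $1/4$. Use one part in (18) and the other in (F6). This gives
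$$\|\rho^*-N/\nu_1\|^2\le32\kappa.$$
By (F6) again,
$$\|\rho^*\|^2=\Big\|\rho^*-\frac N{\nu_1}\Big\|^2+\frac1{\nu_1}-\frac{\|N\|^2-\nu_1}{\nu_1^2},\qquad \|\rho\|^2\ge\frac{e^{-2\Delta}}{\nu_1}\ge\frac{1-2\iota}{\nu_1}.$$
Since $\rho$ is a conditional expectation of $\rho^*$, (21) gives $\|\rho-\rho^*\|^2=\|\rho^*\|^2-\|\rho\|^2\lesssim\Xi$. Thus $\|\rho-N/\nu_1\|^2\lesssim\Xi$, and so $|\langle\rho-N/\nu_1,E\rangle|\lesssim\Xi$.

It remains to bound $\langle N,E\rangle$. The vector $\tilde Z$ is independent of $(Z^*,B)$, and $Z_0$ is independent of $E$. Using (13) and $\langle C,Z_2\rangle=0$, we get
$$\langle N,E\rangle=\langle Z^*+bB,Z_2\rangle+b\langle\tilde Z,E\rangle=g_3\langle D,Z_2\rangle-\tfrac b2\|E\|^2.$$
By (21), its absolute value is $\lesssim\Xi$. Now (25) proves (24).

**Completion of the Converse:**

There is $\Lambda=\Gamma^c\ge2$, with $c$ independent of $p$, that serves as the constant in (20) and for which the following two bounds hold. First, by (19) and (21),
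$$I(M_1;Y_1)-I(M_1;Y_2)\le\Lambda\Xi+5k^2s.$$
Second, for every $\theta\in[0,1]$,
$$\Delta\ge\theta\big(\iota/\Lambda-\Lambda b^2s\big)-\Lambda b\,\Xi.$$
The second bound is immediate if $\Delta>\iota$. Otherwise it follows from (24) and a convex combination of the two inequalities in (22).

Take $\theta=1/(4\Lambda^2)$, and take $p$ so large that $\delta\le1/(100\Lambda^5)$. By (20), we have $w\le\Lambda\delta\le1/2$, $5wk^2\le m/2$ and $m\ge b^2/\Lambda$. Substitution in (9) gives
$$I(M_1;Y_1)-F(x)\le-\frac{b^2s}{4\Lambda}-\frac{\iota}{8\Lambda^3}+2\Lambda^2\delta\,(b^2s+\iota)\le0.\qquad∎$$

## IV. Two Special Cases

We have not computed the exponent $p$. When the interference is low, a shorter argument gives numerical thresholds. After presenting it, we use the case $R_2=0$ to compare our converse with the earlier outer bound.

### A. Low Interference

*Theorem 2:* Let $P_0=(\sqrt{P_1}+\sqrt{P_3})^2$, and suppose that

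$$b\sqrt{1+P_2}\le\frac1{25},\qquad a^2\ge\frac{36(1+P_2)P_0}{P_1}.\tag{26}$$

Then $F(P_2)$ is the largest primary rate compatible with the interference-free cognitive rate $R_2=\psi(P_2)$. If in addition

$$\max\{b,1/a\}\sqrt{P_2}\,(1+P_0)\le\frac{\sqrt{P_1}}{25},\tag{27}$$

then $\mathcal C=\mathcal R$.

*Proof:* Let $x<P_2$ satisfy (27) with $P_2-x$ in place of $P_2$. This covers every $x$ near $P_2$, and every $x$ if (27) holds. As before, it suffices to show that (5) implies $I(M_1;Y_1)\le F(x)$.

We have $b\le\epsilon\le0.04$, $\nu_1\le1.0016$ and $\bar\gamma\le1.04^2P_0$, so Lemma 1 applies. From (7) and $\sqrt{P_1P_3}\le P_0/4$ we obtain, in order,
$$t_1\ge0.98\sqrt{P_1},\quad \mu\le\frac{0.041}{1+P_0},\quad k^2\nu_2\le0.031,\quad w\le0.01,\quad b^2\le\frac m{22},\quad wk^2\le\frac m{100}.$$
Take $v=1/2$. Then (10) holds, so (9) and (11)–(19) are valid, and $\|D\|^2\le\iota$. Using $\sqrt{2\iota z}\le\iota/20+10z$ in (12), and then (15), gives
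$$\chi\le10b^2s+0.123\,\iota,\qquad\kappa\le1.41b^2s+0.009\,\iota.$$

By (16), $h(Y|M_1)=h(N|M_1,X^*)+I(X^*;Y|M_1)$. For the first term, use (17), the first inequality of (15), and (18) with $u=1/2-b^2$:
$$h(N|M_1,X^*)-h_{\nu_1}\ge\frac{\kappa-\epsilon^2\iota-\chi-\mu\iota}{\nu_1}-\frac{\kappa}{\nu_1-1/2}\ge-\kappa-\chi-(\epsilon^2+\mu)\iota.$$

For the second term, apply (F1) to $B+\tilde Z$ given $(A,X^*)$. This puts $N$ within squared distance $2\kappa$ of an $\mathcal N(0,\nu_1I)$ vector independent of $(M_1,X^*)$. By (F5) and (F3),
$$I(X^*;Y|M_1)\ge I(X^*;g_3X^*+G_{\nu_1+1}|M_1)-\kappa\ge\frac{g_3^2\,\iota}{2(\nu_1+1)}-\kappa\ge0.229\,\iota-\kappa.$$

Adding the two terms gives $\Delta\ge0.04\,\iota-13b^2s$. The right side of (19) is at most $(15b^2+5k^2)s+\iota$. Hence (9) yields
$$I(M_1;Y_1)-F(x)\le-(m-15b^2-5wk^2)s-\big(0.04(1-w)-w\big)\iota\le0.\qquad∎$$

For a numerical example, take $P_1=P_2=1$ and $P_3=1/2$. The entire capacity region is $\mathcal R$ whenever $a\ge100$ and $b\le0.01$. Its corner at $R_2=\psi(1)$ is exact whenever $a\ge15$ and $b\le0.028$.

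### B. Zero Cognitive Rate

At $R_2=0$, the outer bound [5, Theorem 2] contains the cut-set rate
$$\max\ \min\{I(X_1,X_2,X_3;Y_1),\ I(X_1,X_2;Y_1,Y_2|X_3)\},$$
as the choice $V_{12}=X_2$ there shows. Under the hypotheses of Theorem 1, or under (26) and (27), this rate strictly exceeds $F(0)$.

To see this, use the Gaussian inputs of a nonnegative maximizer of (2). The Appendix shows that $\tau_1,\tau_2>0$ and that both terms of (2) equal $\gamma$. The two cuts are therefore $\psi(\gamma)$ and $\psi(\gamma+(\tau_1+b\tau_2)^2)$. Rotate $(t_1,\tau_1)$ and $(t_2,\tau_2)$ together by a small angle toward the first axis. This increases the first cut and leaves the second above $\psi(\gamma)$.

Some dependence of the thresholds on the powers is necessary. Fix gains with $ab\ne1$, and let $P_1=P_2=P_3=P\to\infty$. By homogeneity, $F(0)=\psi(\gamma_0P)$ for a constant $\gamma_0<(2+b)^2$.

Now let sender 2 send a signal of power $P^{3/4}$ for the relay to decode. Add a private signal of power $P^{3/4}$ along the direction $(X_1,X_2)=(1,-a)$, which the relay does not hear, and use all remaining power coherently. Partial decode-and-forward [10] achieves
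$$\min\big\{\psi((2+b)^2P)-o(1),\ \psi(P^{3/4})+\psi((1-ab)^2P^{3/4})\big\},$$
which exceeds $F(0)$ for large $P$.

## V. Conclusion

We determined the capacity region of the Gaussian IC-DMS-UDC with independent noises under conditions (3) and (4), and also under the explicit conditions (26) and (27). In both cases the achievable region of [1] is tight, and Gaussian superposition with decode-and-forward suffices. Our results do not determine the capacity region for moderate cross gains.

## Appendix
## Proof of Lemma 1

Take a nonnegative maximizer of (2). Define the planar vectors
$$u_1=(t_1,\tau_1),\qquad u_2=(t_2,\tau_2),\qquad u_3=(t_3,0),\qquad t_3=\sqrt{P_3}.$$
Put $q=a\tau_1+\tau_2$ and $\beta=(at_1+t_2)/t_3$, and let
$$y=u_1+bu_2+u_3=(y',y''),\qquad z=au_1+u_2-\beta u_3=(0,q).$$
Then $\gamma=\min\{|y|^2/\nu_1,\ q^2/\nu_2\}>0$, and $P_1\le|y|^2\le\bar\gamma$.

**Multipliers.** We are maximizing the minimum of two smooth functions on a product of circles. Hence there are $\alpha_1,\alpha_2\ge0$, not both zero, and real $\lambda_1,\lambda_2$ such that

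$$\alpha_1y+\alpha_2az=\lambda_1u_1,\qquad \alpha_1by+\alpha_2z=\lambda_2u_2,\tag{28}$$

where $\alpha_j=0$ unless the $j$th term attains the minimum.

If $\alpha_1=0$, then $t_1=0$, so $\gamma=q^2/\nu_2\ge a^2P_1/\nu_2>\bar\gamma$, which is impossible. If $\alpha_2=0$, then $u_1$, $u_2$ and hence $u_3$ are parallel to $y$. This forces $q=0$, which is also impossible. So both multipliers are positive, and
$$|y|^2=\nu_1\gamma,\qquad q^2=\nu_2\gamma.$$
The first two bounds of (7) follow, since $a\tau_1\le q$. Equation (28) also shows that $\lambda_j,t_j,\tau_j>0$ for $j=1,2$. Normalize the multipliers so that
$$\alpha_1=\frac{1-w}{\nu_1(1+\gamma)},\qquad\alpha_2=\frac{w}{\nu_2(1+\gamma)},\qquad 0<w<1.$$

With $\times$ denoting the planar cross product,
$$u_1\times(\alpha_1y+\alpha_2az)+u_2\times(\alpha_1by+\alpha_2z)+u_3\times(\alpha_1y-\alpha_2\beta z)=\alpha_1\,y\times y+\alpha_2\,z\times z=0.$$
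The first two terms vanish by (28). Therefore

$$\alpha_1y-\alpha_2\beta z=\lambda_3u_3,\qquad\lambda_3=\alpha_1y'/t_3>0.\tag{29}$$

**The quadratic identity.** Consider the quadratic form
$$Q(\xi)=\sum_{j=1}^3\lambda_j\xi_j^2-\alpha_1(\xi_1+b\xi_2+\xi_3)^2-\alpha_2(a\xi_1+\xi_2-\beta\xi_3)^2.$$
By (28) and (29), its matrix annihilates the linearly independent vectors $(t_1,t_2,t_3)$ and $(\tau_1,\tau_2,0)$. Thus

$$Q(\xi)=m(\xi_2-c_1\xi_1-c_3\xi_3)^2,\qquad c_1=\frac{\tau_2}{\tau_1},\qquad c_3=\frac{t_2-c_1t_1}{t_3}.\tag{30}$$

Comparing the coefficients of $\xi_1\xi_2$ gives

$$mc_1=\alpha_1b+\alpha_2a>0.\tag{31}$$

Evaluating (30) at the two null vectors and at $(0,\sqrt x,0)$, and adding, gives
$$\sum_j\lambda_jP_j=\alpha_1(|y|^2+b^2x)+\alpha_2(q^2+x)+mx.$$
Since the logarithm lies below its tangents, the left side of (6) is at most
$$\psi(\gamma)+\frac{\alpha_1}2\big(\|X_1+bX_2+X_3\|^2-|y|^2-b^2x\big)+\frac{\alpha_2}2\big(\|aX_1+X_2-\beta X_3\|^2-q^2-x\big).$$
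Now (30), the power constraints and $\lambda_j>0$ prove (6).

**The remaining estimates.** We have $k=y''/q$, so the second coordinate of (29) gives $\alpha_2=\alpha_1k/\beta$. Substituting this into (28) gives
$$\frac{\tau_1}{t_1}=\frac{y''}{y'}\Big(1+\frac a\beta\Big),\qquad\frac{\tau_2}{t_2}=\frac{y''}{y'}\Big(1+\frac1{b\beta}\Big).$$
It follows that
$$bc_1=\frac{t_2}{t_1}\cdot\frac{b\beta+1}{\beta+a},\qquad bc_3=\frac{(ab-1)t_2}{a(t_1+t_3)+t_2}.$$
The ratio $(b\beta+1)/(\beta+a)$ lies between $b$ and $1/a$. Hence $bc_1\le\mu$, $|bc_3|\le\mu$ and $k\le(1+\mu)/a$. Also,
$$g_3\ge\frac{a(t_1+t_3)}{a(t_1+t_3)+t_2}\ge\frac1{1+\mu}.$$

Next, since $\beta\ge at_1/t_3$,
$$w\le\frac w{1-w}=\frac{k\nu_2}{\beta\nu_1}\le\frac{(1+\mu)\nu_2t_3}{a^2t_1}.$$

Finally, (31) gives $b^2/m\le bc_1/\alpha_1\le\mu/\alpha_1$. It also gives
$$\frac{wk^2}m\le\frac{\nu_2(1+\gamma)k^2c_1}{a}\le\frac{\nu_2(1+\gamma)g_1^2}{a^2}\cdot\frac{c_1}{a+c_1}=\frac{\nu_2(1+\gamma)g_1^2\tau_2}{a^2q}.$$
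Using $q=\sqrt{\nu_2\gamma}$, $g_1\le1+\mu$ and $\tau_2\le\sqrt{P_2-x}$ completes (7). ∎
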